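# When score-driven factor models become parameter-driven: Large cross-sections and the limits of scalar identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-driven factors are updated with past observations, whereas parameter-driven factors have shocks of their own. We prove that this distinction fades in large cross-sections. Consider $n$ series observed for $T$ periods, with constant loadings, a fixed number of stable pervasive factors, a regular observation density, and an initial factor with a smooth density. The squared Hellinger distance between the score-driven model and a parameter-driven model with the same observation density is then of exact order $\min(1,T/n)$. This covers Gaussian, binary and count panels. The upper bound extends to multivariate Student-$t$ errors with more than four degrees of freedom.

When the score is scaled by the inverse square root of the Fisher information, the parameter-driven counterpart is the classical, rotationally invariant model. If the autoregressive matrix is scalar or unrestricted and $T=o(n^2)$, a diagonal score coefficient cannot determine the loadings, up to scale, order and signs, more accurately than $\min(1,\sqrt{n/T})$. For grouped logit and Poisson panels satisfying explicit nondegeneracy and stability conditions, we attain this rate. In the same panels, every admissible scaling exponent other than $0$, $\frac12$ and $1$ permits consistent estimation whenever $n,T\to\infty$.

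**Keywords:** Asymptotic equivalence, Factor models, Score-driven models, Weak identification.

## 1 Introduction

Since Cox (1981), models with time-varying parameters have been divided into two classes. In a parameter-driven model, the latent state receives its own random shocks. In an observation-driven model, it is a function of earlier data. The score-driven models of Creal et al. (2013) and Harvey (2013) belong to the second class, and their factor versions are used for panels of macroeconomic, financial and default data (Creal et al., 2014; Artemova, 2023).

Buccheri, Corsi and Dzuverovic (2024), henceforth BCD, argue that the distinction matters for identification. Suppose the score is multiplied by the power $-\beta$ of the Fisher information. For $\beta=0$ and $\beta=1$, a linear change of the factors preserves the form of the recursion, as it does in a parameter-driven model. For fractional $\beta$ it need not. BCD therefore propose $\beta=\frac12$, with a diagonal score coefficient, as a way to remove rotational indeterminacy. Their analysis keeps the number of series fixed. Factor models are meant for many series, so we ask how different the two classes remain when $n$ is large.

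Our main result is that they merge. With pervasive factors, and under the regularity conditions of Section 3, the score-driven model is asymptotically equivalent in Le Cam's sense to an explicit parameter-driven model when $T/n\to0$. This condition is sharp. The reason is that the update magnifies uncertainty about the current factor by a factor of order $\sqrt n$. The cross-section leaves an uncertainty of order $1/\sqrt n$, which is approximately Gaussian. The update turns it into what looks like a fresh Gaussian shock.

A second result concerns identification. The parameter-driven counterpart is invariant under all linear changes of the factors for three exponents: $0$, $1$, and also $\frac12$. At $\beta=\frac12$, the effective sample size for the rotation is at most of order $T/n$ as long as $T=o(n^2)$, so a wider panel makes the problem harder. In grouped logit and Poisson panels we construct an estimator that matches this bound, and we show that other fractional exponents do not need $T/n$ to diverge.

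The closest earlier results concern high-frequency limits. GARCH and score-driven volatility models converge weakly to diffusions with their own shocks (Nelson, 1990; Buccheri et al., 2021). Wang (2002) showed that GARCH is nevertheless not statistically equivalent to its limit, and Brown et al. (2003) recovered equivalence for suitably sparse subsamples. Our equivalence holds for the entire panel. The Kalman filter gives a linear Gaussian parameter-driven model an observation-driven form (Harvey, 1990), but it changes the observation covariance. We go in the other direction, keep the observation density, and allow nonlinear models.

Other work relates the two classes differently. Koopman et al. (2016) compare their forecasts, and Artemova et al. (2025) build a model that nests both. Barigozzi and D'Innocenzo (2026) study large panels whose factors have their own shocks, with a score that drives the conditional moments of those factors. Likelihood theory for observation-driven models normally rests on a contracting filter (Blasques et al., 2018). Our proof instead uses the fact that expanding maps smooth densities, an idea associated with Lasota and Yorke (1973), together with a logarithmic Sobolev inequality.

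Section 2 introduces the two models. Section 3 states the equivalence theorem, and Section 4 draws its consequences for identification. Section 5 treats multivariate Student-$t$ errors, and Section 6 concludes. All proofs are in the Appendix.

## 2 Parameter-driven *versus* score-driven factor models in large panels

Let $y_t$ collect $n$ series and let $\mathcal F_t=\sigma(y_1,\dots,y_t)$. Given the factor $f_t\in\mathbb R^r$ and the past, $y_t$ has a positive density $p(y|f_t)$ that depends on $f_t$ through $\Lambda f_t$. The number $r$ is fixed. Write $\ell(y,f)=\log p(y|f)$, let $\partial$ denote differentiation in $f$, and put
$$\nabla=\partial\ell,\qquad \mathcal I(f)=\mathbb E_f[\nabla\nabla'],\qquad J(f)=\mathcal I(f)/n,\qquad h=n^{-1/2}.$$
With $\nabla_t=\nabla(y_t,f_t)$ and $\beta\in[0,1]$, the score-driven factors follow
$$f_{t+1}=c+Bf_t+n^{\beta-1/2}A\,\mathcal I(f_t)^{-\beta}\nabla_t.\tag{2.1}$$
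The power of $n$ keeps the factor innovations of order one, so that the factors are pervasive. It equals one at $\beta=\frac12$, where (2.1) is exactly the recursion in Section 4.2 of BCD. An equivalent form is
$$f_{t+1}=c+Bf_t+hG(f_t)\nabla_t,\qquad G=AJ^{-\beta}.\tag{2.2}$$

The *twin* of this model is the parameter-driven model with the same observation density, the same law of $f_1$, and
$$f_{t+1}=c+Bf_t+V(f_t)^{1/2}\eta_t,\qquad V=GJG'=AJ^{1-2\beta}A'.\tag{2.3}$$
Here $\eta_t\sim N(0,I)$ is independent of all factors and observations up to time $t$. At $\beta=\frac12$, equation (2.3) is a Gaussian vector autoregression with innovation covariance $AA'$.

Now replace $(\Lambda,f_t)$ by $(\Lambda R,R^{-1}f_t)$, with $R$ non-singular. The twin keeps the form (2.3) precisely when there is a matrix $\bar A$ such that
$$R\bar A\,(R'J(f)R)^{1-2\beta}\,\bar A'R'=AJ(f)^{1-2\beta}A'\quad\text{for all }f.\tag{2.4}$$
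Call $J$ *rich* if the closure of $\{aJ(f):a>0,\ f\in\mathbb R^r\}$ contains matrices $v_1v_1',\dots,v_{r+1}v_{r+1}'$ such that any $r$ of the vectors $v_j$ are linearly independent.

**Proposition 2.1.** *Let $A$ be non-singular and $J(f)$ positive definite.*

1. *If $\beta\in\{0,\frac12,1\}$, then (2.4) has a solution $\bar A$ for every non-singular $R$.*
2. *If $\beta\notin\{0,\frac12,1\}$ and $J$ is rich, then (2.4) forces $R$ to be a scalar multiple of an orthogonal matrix. If also $A$ and $\bar A$ are diagonal and $A$ has distinct diagonal entries, that orthogonal matrix is a signed permutation.*

Part 2 is a form of identification through heteroskedasticity, in the spirit of Sentana and Fiorentini (2001). The next section shows that the twin governs the score-driven model itself.

## 3 Asymptotic equivalence

The parameter $\theta$ collects $c$, $A$, $B$, the law of $f_1$, and the parameters of the observation density, including all the loadings. It ranges over a set $\Theta_n$. Constants never depend on $n$, $T$ or $\theta\in\Theta_n$, and their values may change from line to line.

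Call a function $Z(y,f)$ *moderate* if, for every $q\ge1$, there is a constant $C_q$ with $\mathbb E_f|Z|^q\le C_qe^{C_q|f|}$ for all $f$. Sums and products of moderate functions are moderate.

**Assumption 1.** The function $\ell(y,\cdot)$ is $C^4$, $J$ is $C^2$, and $\mathbb E_f\nabla=0$. Moreover:

* (a) $J$, $J^{-1}$, $\partial J$ and $\partial^2J$ are moderate.
* (b) $h\nabla$, $h(\partial^2\ell+nJ)$ and $h^2\sup_{|g-f|\le1}|\partial^j\ell(y,g)|$, $j=3,4$, are moderate.
* (c) There is a function $\hat f(y)$, which may depend on $\theta$, such that $|\hat f|\le C\log n$ and $n(\hat f-f)-J^{-1}\nabla$ is moderate.
* (d) There is $\epsilon_0>0$ such that $\mathbb E_f\exp(a|hJ^{-1/2}\nabla|)\le C_a$ for all $a>0$ and $|f|\le\epsilon_0\log n$.

**Assumption 2.** The quantities $c$, $A$, $A^{-1}$ and $\sup_f\|J(f)^{1-2\beta}\|$ are bounded, and $\|B^j\|\le C\rho^j$ for some $\rho<1$.

**Assumption 3.** The initial factor $f_1$ has a density $\pi_1$ with $\sqrt{\pi_1}\in C^1$. Each moment of $e^{|f_1|}$ and of $\partial\log\pi_1(f_1)$ is bounded.

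Assumption 1 says that a single cross-section is a regular experiment for the current factor, with information of order $n$. The bound on $J^{1-2\beta}$ in Assumption 2 is automatic at $\beta=\frac12$. Any fixed non-degenerate Gaussian law satisfies Assumption 3. A known deterministic starting value does not.

**Proposition 3.1.** *Suppose that the series are conditionally independent, and that each is Gaussian with unit variance, Bernoulli or Poisson, with natural parameter $\alpha_i+\lambda_i'f$. If $\alpha_i$, $\lambda_i$ and $(\Lambda'\Lambda/n)^{-1}$ are bounded, then Assumption 1 holds.*

Let $P_\theta$ and $Q_\theta$ be the laws of $(y_1,\dots,y_T)$ under the score-driven model and its twin. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

**Theorem 3.2.** *Under Assumptions 1–3, there are positive constants $c_0$, $C$ and $n_0$ such that*
$$c_0\min\Big(1,\frac Tn\Big)\le H^2(P_\theta,Q_\theta)\le C\,\frac Tn$$
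*for all $n\ge n_0$, $T\ge2$ and $\theta\in\Theta_n$. In addition, as $n\to\infty$:*

1. *If $T/n\to0$, the Le Cam distance between the experiments $(P_\theta)$ and $(Q_\theta)$ tends to zero. The converse holds if $\Theta_n$ contains two points that differ only by $A\mapsto-A$.*
2. *If $T/n\to\infty$, then $\mathrm{TV}(P_\theta,Q_\theta)\to1$.*

Thus, when $T=o(n)$, every procedure with bounded loss has asymptotically the same risk in the two models. The next result shows that the factors also cease to be predictable. Write $\hat f_t=\hat f(y_t)$.

**Proposition 3.3.** *Under Assumptions 1–3, for every fixed $k$ and all $t\le n^k$, the score-driven model satisfies*
$$\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}(f_{t+1}|\mathcal F_t),\ N\big(c+B\hat f_t,\,V(\hat f_t)\big)\Big)\le C_k/\sqrt n.$$
*If Assumption 3 holds only with $n^{-m}\partial\log\pi_1(f_1)$ in place of $\partial\log\pi_1(f_1)$, for a fixed integer $m$, the same bound holds for $3m<t\le n^k$.*

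Even an observer who knows $\theta$, and knows $f_1$ up to a Gaussian error of size $n^{-m}$, soon faces the full innovation variance of the twin. No filter avoids this. The derivative of the update with respect to $f_t$ is close to $-\sqrt n\,GJ$, so it stays bounded only if $A$ shrinks like $n^{-1/2}$. The factors then have variance of order $1/n$. We do not study that weak-factor regime.

## 4 Scalar identification

Let $r\ge2$. Reordering the factors or changing their signs preserves (2.1) and the diagonality of $A$. We therefore measure errors in the loadings by the pseudo-metric
$$\operatorname{dist}(\Lambda_1,\Lambda_2)=\min_\Pi\left\|\frac{\Lambda_1\Pi}{\|\Lambda_1\|_F}-\frac{\Lambda_2}{\|\Lambda_2\|_F}\right\|_F,$$
where $\Pi$ ranges over signed permutation matrices. It ignores a common scalar, the order and the signs.

Let $\beta=\frac12$. For an orthogonal matrix $O$, put $R=AOA^{-1}$. Define $\theta_O$ by replacing $(\Lambda,c,B,f_1)$ with $(\Lambda R,\,R^{-1}c,\,R^{-1}BR,\,R^{-1}f_1)$ and leaving $A$ unchanged. A diagonal $A$ stays diagonal, and a scalar $B$ stays scalar. As $O$ varies, the first column of $\Lambda R$ points in every direction of the loading space.

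**Theorem 4.1.** *Let $\beta=\frac12$ and let Assumptions 1–3 hold. Then, for every orthogonal $O$,*
$$H(P_\theta,P_{\theta_O})\le C\Big(\|O-I\|\sqrt{\frac Tn}+\frac{\sqrt T}{n}+\frac1{\sqrt n}\Big).$$
*Suppose also that $\Lambda$ has bounded condition number. There is $c_0>0$ such that, for $n\ge n_0$ and $T\le c_0n^2$, every estimator $\hat\Lambda$ satisfies*
$$\sup_O\ P_{\theta_O}\Big(\operatorname{dist}(\hat\Lambda,\Lambda AOA^{-1})\ge c_0\min\big(1,\sqrt{n/T}\big)\Big)\ge\frac14 .$$
*After reducing $c_0$, the supremum may be restricted to any fixed neighbourhood of $O=I$.*

The bound holds even if $A$ and the loading space are known. It applies when $B$ is unrestricted or scalar, the latter being the specification in BCD's macro-financial application. If $B$ is required to be diagonal with distinct entries, as in their simulation design, then $B$ itself fixes the directions of the factors. It does the same in a parameter-driven model.

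To show that the rate is sharp, we consider panels in which many units share the same unknown loadings. Default indicators within rating classes are an example.

**Assumption 4.** There is a fixed number $K\ge r+1$ of groups, each containing $n/K$ series. The series are conditionally independent, and those in group $k$ have natural parameter $\lambda_k'f_t$. Any $r$ of the vectors $\lambda_k$ are linearly independent. The exponent $\beta$ is known, and one of the following holds:

* The series are Bernoulli and $\beta\le\frac12$.
* The series are Poisson and $\beta\ge\frac12$. Each $\lambda_k$ is a vertex of the convex hull of $\lambda_1,\dots,\lambda_K$, and every open half-space through the origin contains at least $r$ of these vectors.

The matrix $A$ is diagonal with distinct non-zero entries. The matrix $B$ is non-singular with spectral radius below one, and is either unrestricted or scalar. The initial factor is non-degenerate Gaussian with unknown mean and variance. The parameters range over a compact set $\Theta$ with non-empty interior, every point of which meets these conditions.

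**Theorem 4.2.** *Let Assumption 4 hold and let $n,T\to\infty$. An estimator of $\Lambda$ that is consistent in $\operatorname{dist}$, uniformly on $\Theta$, exists if and only if*

* *$\beta\notin\{0,\frac12,1\}$, or*
* *$\beta=\frac12$ and $T/n\to\infty$.*

*In the second case, if $T=o(n^2)$, the minimax rate in probability is $\sqrt{n/T}$.*

The three conventional exponents are thus the exceptional ones. At $\beta=\frac12$, the rotation can be learned from the covariance between the error in the estimated factor and the next factor innovation. This covariance is of order $n^{-1/2}$, while its sampling error is of order $T^{-1/2}$. The estimator in Appendix A.5 exploits it using only sample moments and linear algebra.

## 5 Generalization to multivariate Student-$t$ errors

BCD estimate the model $y_t=\Lambda f_t+\epsilon_t$, where the $\epsilon_t$ are independent multivariate Student-$t$ vectors with $\nu$ degrees of freedom and covariance $\Sigma$. All series then share a scale shock, and Assumption 1(b) fails. The equivalence survives once the twin is given a matching volatility.

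Put $M=\Lambda'\Sigma^{-1}\Lambda/n$. The Fisher information gives $J=\frac{\nu}{\nu-2}\frac{\nu+n}{\nu+n+2}M$, so $G=AJ^{-\beta}$ is constant. Let $\hat f_t$ be the generalized least squares estimator, and define
$$W_t=\frac{\nu+n}{\nu-2+(y_t-\Lambda\hat f_t)'\Sigma^{-1}(y_t-\Lambda\hat f_t)}.$$
This variable depends only on $\epsilon_t$. The twin is now
$$f_{t+1}=c+Bf_t+(W_t\,GMG')^{1/2}\eta_t.$$

**Theorem 5.1.** *Fix $\nu>4$, and let $A$, $A^{-1}$, $B$, $M$ and $M^{-1}$ be bounded. Suppose that $f_1$ either satisfies Assumption 3 or results from one unobserved step of (2.1), started from an arbitrary $f_0$. Then $H^2(P_\theta,Q_\theta)\le CT/n$. If $\beta=\frac12$, then also $\sup_OH^2(P_\theta,P_{\theta_O})\le CT/n$.*

The second option for $f_1$ includes the stationary solution. For this model, therefore, no smoothness assumption on the initial law is needed.

## 6 Conclusions

With pervasive factors and $T=o(n)$, the score-driven factor models studied here cannot be distinguished from parameter-driven ones. Inverse square-root scaling produces the classical twin, together with its rotational indeterminacy. In the grouped panels of Theorem 4.2, a longer sample recovers the rotation only at rate $\sqrt{n/T}$ while $T=o(n^2)$, whereas another fractional exponent removes the need for $T/n$ to diverge.

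The results concern constant loadings and, outside Section 5, a smoothly distributed initial factor. The matching estimator is established only for grouped panels. Score-driven loadings, whose dimension grows with $n$, remain to be studied.

# Appendix

## A Proofs of the main results

Throughout, $n$ is sufficiently large. The upper bounds are trivial for bounded $n$. For random variables, $Z_t=\mathcal O(a)$ means that $\sup_t\|Z_t\|_{L^q}\le C_qa$ for every $q<\infty$. Such bounds multiply, by Hölder's inequality. An event is *negligible* if its indicator is $\mathcal O(n^{-k})$ for every $k$.

We use $H^2\le\mathrm{KL}$ and $H^2/2\le\mathrm{TV}\le H$, together with two further facts.

*Logarithmic Sobolev inequality* (Gross, 1975; Holley and Stroock, 1987). Let $k$ be a probability density proportional to $e^{s}$ times a Gaussian density with covariance $V$, where $s\in C^1$ and $|s|\le1$. For every density $\pi$ with $\sqrt\pi\in C^1$,
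$$\mathrm{KL}(\pi\|k)\le\frac{e^2}{2}\|V\|\int|\partial\log\pi-\partial\log k|^2\,\pi.\tag{A.1}$$

*Chain rule.* Let $k_t$ be $\mathcal F_t$-measurable densities on $\mathbb R^r$. Let $Q^k$ be the law under which $y_1$ has density $\int p(\cdot|f)\pi_1(f)df$, and $y_{t+1}$ has conditional density $\int p(\cdot|f)k_t(f)df$. Consider any process with $f_1\sim\pi_1$ in which each $y_t$ is drawn from $p(\cdot|f_t)$. Let $\mathcal H_t\supseteq\mathcal F_t$ be generated by variables drawn before $f_{t+1}$, and let $\pi_{t+1}$ be the density of $f_{t+1}$ given $\mathcal H_t$. The chain rule for relative entropy, convexity and data processing give
$$\mathrm{KL}\big(\mathrm{Law}(y_1,\dots,y_T)\,\|\,Q^k\big)\le\sum_{t<T}\mathbb E\,\mathrm{KL}(\pi_{t+1}\|k_t).\tag{A.2}$$

### A.1 Proof of Proposition 2.1

For $\beta=0,\frac12,1$, take $\bar A=R^{-1}A(R')^{-1}$, $R^{-1}A$ and $R^{-1}AR$, respectively.

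Otherwise put $a=|1-2\beta|\in(0,1)$. Equation (2.4), inverted if $\beta>\frac12$, reads
$$(R'JR)^a=F'J^aF.$$
Here $F'=(R\bar A)^{-1}A$ if $\beta<\frac12$, and $F=A^{-1}R\bar A$ if $\beta>\frac12$. Both sides are continuous and homogeneous of degree $a$ on the positive semidefinite cone. The identity therefore holds at $J=v_jv_j'$, which makes $F'v_j$ parallel to $R'v_j$. A matrix with $r+1$ eigenvectors, any $r$ of them independent, is scalar. Hence $F=kR$ for a scalar $k\ne0$.

Apply $(Y'Y)^a=Y'(YY')^{a-1}Y$ to $Y=J^{1/2}R$, at any positive definite $J=J(f)$. This gives $(J^{1/2}RR'J^{1/2})^{a-1}=k^2J^{a-1}$. Since $a\ne1$, the matrix $RR'$ is scalar, so $R$ is a multiple of an orthogonal matrix $O$.

In both cases, $F=kR$ now says that $O\bar AO'$ is a multiple of $A$. If the two matrices are diagonal and $A$ has distinct entries, $O$ is a signed permutation. ∎

### A.2 Proof of Theorem 3.2

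Steps 1–3 use only the following properties of $G$: it is $C^2$, the functions $G$, $G^{-1}$, $\partial G$ and $\partial^2G$ are moderate, and $V=GJG'$ is bounded. These follow from Assumptions 1(a) and 2.

**Step 1: an auxiliary process.** Put
$$\phi_y(f)=c+Bf+hG(f)\nabla(y,f),\qquad N=GJ,\qquad\delta=n^{-1/4}.$$
Choose $\epsilon\in(0,\epsilon_0)$ so small that $\|N(f)^{-1}\|\le n^{1/16}$ for $|f|\le\epsilon\log n$. Let $\mathcal G$ be the set of $y$ such that
$$|\hat f|\le\epsilon\log n\qquad\text{and}\qquad\sup_{|g-\hat f|\le\delta}\|h\,\partial\phi_y(g)+N(\hat f)\|\le n^{-1/8}.$$
For $y\in\mathcal G$, the derivative of $-hN(\hat f)^{-1}\phi_y$ is within $\frac12$ of the identity on the ball $|g-\hat f|\le\delta$. On that ball $\phi_y$ is therefore a $C^2$ diffeomorphism onto its image, and
$$\|(\partial\phi_y)^{-1}\|\le2h\|N(\hat f)^{-1}\|\le n^{-1/3}.\tag{A.3}$$

Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$, is positive on $[0,1)$, equals $e^{-1/(1-x)}$ just below $1$, and vanishes on $[1,\infty)$. Then $\sqrt\zeta$ is smooth, and $\zeta|\zeta'/\zeta|^q$ is bounded for every $q$. Set
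$$\chi(y,f)=1_{\mathcal G}(y)\,\zeta(|f-\hat f(y)|/\delta).$$

The auxiliary process starts from $f_1\sim\pi_1$. Given $f_t$, draw $y_t$ from $p(\cdot|f_t)$, and then a Bernoulli variable $d_t$ with mean $\chi(y_t,f_t)$. If $d_t=1$, set $f_{t+1}=\phi_{y_t}(f_t)$. If $d_t=0$, draw $f_{t+1}\sim N(0,I)$ independently. Denote the law of its observations by $\tilde P$.

In the norm $|x|_*=\sup_{j\ge0}\rho^{-j}|B^jx|$, the matrix $B$ contracts by the factor $\rho$. The event $d_t=1$ implies $|f_t|\le\epsilon_0\log n$, and $|hG\nabla|\le\|V\|^{1/2}|hJ^{-1/2}\nabla|$. Assumption 1(d) therefore yields
$$\mathbb E[e^{a|f_{t+1}|_*}\mid f_t]\le C_ae^{a\rho|f_t|_*}.$$
Jensen's inequality and induction give $e^{|f_t|}=\mathcal O(1)$. The same argument applies to the twin. In both processes, every moderate function of $(y_t,f_t)$ is thus $\mathcal O(1)$.

In particular, $\hat f_t-f_t=\mathcal O(h)$. By Markov's inequality, the events $|\hat f_t-f_t|>\delta/2$ and $|\hat f_t|>\epsilon\log n$ are negligible. Since $|\hat f_t|\le C\log n$, we also have $e^{|\hat f_t|}=\mathcal O(1)$. Next,
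$$h\,\partial\phi_y=hB+h^2G\,\partial^2\ell+h^2(\partial G)\nabla.\tag{A.4}$$
On the event $|\hat f_t-f_t|\le\delta$, Assumption 1(a,b) and the mean value theorem show that the supremum defining $\mathcal G$ is $\mathcal O(\delta)$. It follows that $d_t=0$ is negligible.

The auxiliary and score-driven processes can be coupled to agree until the first $t$ with $d_t=0$. Hence
$$\mathrm{TV}(P_\theta,\tilde P)\le C_kTn^{-k}\quad\text{for every }k.\tag{A.5}$$
The same bound holds for the joint laws of observations and factors.

**Step 2: the predictive density is nearly Gaussian.** In the auxiliary process, let $\mathcal H_t=\sigma(y_s,d_s:s\le t)$. Let $\pi_t$ be the density of $f_t$ given $\mathcal H_{t-1}$, and put $g_t=\partial\log\pi_t(f_t)$. Write $\phi=\phi_{y_t}$.

On $d_t=0$, the density $\pi_{t+1}$ is standard normal. On $d_t=1$, Bayes' formula and a change of variables give
$$\pi_{t+1}(\phi(f))\,|\det\partial\phi(f)|\ \propto\ \pi_t(f)\,p(y_t|f)\,\chi(y_t,f),\qquad|f-\hat f_t|\le\delta,$$
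and $\pi_{t+1}$ vanishes off the image of this ball. By induction, $\sqrt{\pi_t}\in C^1$. Taking logarithmic derivatives at $f_t$, we obtain on $d_t=1$
$$(\partial\phi)'g_{t+1}=g_t+\nabla_t+\partial\log\chi-\partial\log|\det\partial\phi|.\tag{A.6}$$

We bound the terms of (A.6) on $d_t=1$. The cutoff term is $\mathcal O(n^{-k})$ for every $k$, because
$$\mathbb E[d_t|\partial\log\chi|^q]=\mathbb E[\chi|\partial\log\chi|^q]\le C_q\delta^{-q}\,\mathbb P(|f_t-\hat f_t|>\delta/2).$$
By (A.3), $(\partial\phi)^{-1}=\mathcal O(h)$. Assumption 1(b) gives $\nabla_t=\mathcal O(1/h)$ and $\partial^2\phi=\mathcal O(1/h)$, so $\partial\log|\det\partial\phi|=\mathcal O(1)$. Using the deterministic bound in (A.3) for the term $g_t$, and including the case $d_t=0$, we find
$$\|g_{t+1}\|_{L^q}\le n^{-1/3}\|g_t\|_{L^q}+C_q.\tag{A.7}$$
Assumption 3 now implies $g_t=\mathcal O(1)$.

By (A.4), $\partial\phi(f_t)=-h^{-1}N(f_t)+\mathcal O(1)$. On $d_t=1$ it follows that
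$$(\partial\phi)^{-1}+hN^{-1}=(\partial\phi)^{-1}\,(h^{-1}N+\partial\phi)\,hN^{-1}=\mathcal O(h^2).$$
Insert this in (A.6) and use $(N')^{-1}=V^{-1}G$. The result is
$$g_{t+1}=-V(f_t)^{-1}hG(f_t)\nabla_t+\mathcal O(h)=-V(f_t)^{-1}(f_{t+1}-c-Bf_t)+\mathcal O(h).$$

Let $k_t$ be the density of $N(c+B\hat f_t,V(\hat f_t))$. Replacing $f_t$ by $\hat f_t$ costs $\mathcal O(h)$, so
$$g_{t+1}=\partial\log k_t(f_{t+1})+\mathcal O(h).\tag{A.8}$$
The restriction to $d_t=1$ can be dropped, because both sides are $\mathcal O(1)$ and $d_t=0$ is negligible. By (A.1),
$$\mathbb E\,\mathrm{KL}(\pi_{t+1}\|k_t)\le Ch^2.\tag{A.9}$$
Then (A.2) gives $\mathrm{KL}(\tilde P\|Q^k)\le CTh^2$.

**Step 3: the upper bound.** Apply (A.2) to the twin, with $\mathcal H_t=\sigma(y_s,f_s:s\le t)$. For Gaussian laws,
$$\mathrm{KL}\big(N(m_1,V_1)\|N(m_2,V_2)\big)\le\tfrac12\|V_2^{-1}\|\Big(|m_1-m_2|^2+\|V_1^{-1}\|\,\|V_1-V_2\|_F^2\Big).$$
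Since $\hat f_t-f_t=\mathcal O(h)$, this yields $\mathrm{KL}(Q_\theta\|Q^k)\le CTh^2$. Combining this with Step 2 and (A.5), by the triangle inequality for $H$, proves $H^2(P_\theta,Q_\theta)\le CT/n$.

**Step 4: the lower bound.** Consider
$$Z=\sum_{t<T}\hat f_t'A^{-1}(\hat f_{t+1}-c-B\hat f_t).$$
Put $v_t=hJ(f_t)^{-1}\nabla_t$, so that $\hat f_t=f_t+hv_t+\mathcal O(h^2)$. Let $z_t=hG(f_t)\nabla_t$ in the auxiliary process, and $z_t=V(f_t)^{1/2}\eta_t$ in the twin. In both cases the summand of $Z$ equals
$$f_t'A^{-1}z_t+hf_t'A^{-1}v_{t+1}-hf_t'A^{-1}Bv_t+hv_t'A^{-1}z_t+\mathcal O(h^2).$$
Each of the first three terms forms a martingale difference sequence. The conditional mean of $v_t'A^{-1}z_t$, given $f_t$ and the past, is $\operatorname{tr}J(f_t)^{-\beta}$ in the auxiliary process and zero in the twin. Consequently,
$$Z=\sigma h\sum_{t<T}\operatorname{tr}J(f_t)^{-\beta}+Z_0,\qquad\|Z_0\|_{L^2}\le C(\sqrt T+Th^2),\qquad|\mathbb EZ_0|\le CTh^2,\tag{A.10}$$
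with $\sigma=1$ under $\tilde P$ and $\sigma=0$ under $Q_\theta$. The same statistic has $\sigma=-1$ under the auxiliary process with coefficient $-A$.

We have $\operatorname{tr}J(f)^{-\beta}\ge C^{-1}e^{-C|f|}$, and $\mathbb E|f_t|$ is bounded. For $2\le T\le n$, the means of $Z$ under any two of these three laws thus differ by at least $Th/C$, while the second moments are at most $CT$. The Cauchy–Schwarz inequality gives
$$|\mathbb E_PZ-\mathbb E_QZ|^2\le2H^2(P,Q)\,(\mathbb E_PZ^2+\mathbb E_QZ^2).$$
Hence each pair has $H^2\ge c_0T/n$. By (A.5), the auxiliary laws may be replaced by the score-driven ones. For $T>n$, use the fact that $H$ is non-decreasing in $T$.

**Step 5: the two consequences.** The identity map bounds the Le Cam distance by a multiple of $\sup_\theta\mathrm{TV}(P_\theta,Q_\theta)$, which tends to zero if $T/n\to0$. Conversely, $A$ and $-A$ have the same twin, whereas by Step 4 their score-driven laws are at total variation distance at least $c_0\min(1,T/n)/2$. No randomization of a single law can approach both unless $T/n\to0$.

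If $T/n\to\infty$, keep only the first $\min(T,n^2)$ observations, so that (A.5) applies. By (A.10) and Jensen's inequality, $Z/(Th)$ is bounded away from zero in probability under $P_\theta$. Under $Q_\theta$ it tends to zero. ∎

### A.3 Proof of Proposition 3.3

By (A.9), convexity and Pinsker's inequality, the claim holds for the auxiliary process. The expectation in the claim is the total variation distance between the joint law of $(y_1,\dots,y_t,f_{t+1})$ and the law obtained by redrawing $f_{t+1}$ from $k_t$. By (A.5), passing to the score-driven process changes this distance by at most $C_kh$ when $t\le n^k$.

Under the weaker initial condition, (A.7) gives $g_t=\mathcal O(1)$ for $t>3m$. The rest of Step 2 is unchanged. ∎

### A.4 Proof of Theorem 4.1

Express the model $\theta_O$ in the coordinates of $\theta$, by multiplying its factors by $R$. It then has the same $p$, $c$, $B$ and $\pi_1$, and it follows (2.2) with gain
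$$\bar G=RA\,(R'JR)^{-1/2}R'.$$
We have $\bar GJ\bar G'=RAA'R'=AA'=V$, and $\bar G$ has the properties listed at the start of A.2. With $\varepsilon=\|O-I\|$, the differences $\bar G-G$ and $\partial(\bar G-G)$ are $\varepsilon$ times moderate functions. For small $\varepsilon$ this is the mean value theorem in $R$, and otherwise it is immediate.

**A second-order expansion.** Work in the auxiliary process with gain $G$, on the event $d_t=1$. Hats denote evaluation at $\hat f_t$. Use the variable $\xi=(f-\hat f_t)/h$, whose value at $f_t$ is $\mathcal O(1)$, and let $\partial_\xi$ denote differentiation in $\xi$. Define the cubic polynomial
$$\kappa(\xi)=\hat\nabla'\xi+\tfrac12\,\xi'\,h\big(\widehat{\partial^2\ell}+n\hat J\big)\xi+\tfrac16\,h^2\,\widehat{\partial^3\ell}\,[\xi,\xi,\xi].$$
Its coefficients are $\mathcal O(1)$ by Assumption 1(a–c). For the first one, note that $\hat\nabla=\nabla_t-nJ(f_t)(\hat f_t-f_t)+\mathcal O(1)$.

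Put $U(\xi)=\phi(\hat f_t+h\xi)-c-B\hat f_t$. Taylor's formula gives
$$h\nabla(y_t,\hat f_t+h\xi)=-\hat J\xi+h\,\partial_\xi\kappa+\mathcal O(h^2),\qquad U(\xi)=-\hat N\{\xi-hw(\xi)\}+\mathcal O(h^2),$$
where
$$w(\xi)=\hat N^{-1}\big\{B\xi+\hat G\,\partial_\xi\kappa(\xi)-(\widehat{\partial G}[\xi])\,\hat J\xi\big\}$$
is a quadratic vector field. The first two $\xi$-derivatives of both remainders are also $\mathcal O(h^2)$, by the bounds on $\partial^4\ell$ and $\partial^2G$. In particular,
$$\partial_\xi\log|\det\partial_\xi U|=-h\,\partial_\xi\operatorname{div}w+\mathcal O(h^2).$$

For $t\ge2$, put $\tilde g_t=-V^{-1}(\hat f_t-c-B\hat f_{t-1})$. By (A.8), $g_t=\tilde g_t+\mathcal O(h)$. Multiplying (A.6) by $h$ now gives
$$-(I-h\,\partial_\xi w)'\hat N'g_{t+1}=-\hat J\xi+h\{\tilde g_t+\partial_\xi\kappa+\partial_\xi\operatorname{div}w\}+\mathcal O(h^2).$$
Let $u=f_{t+1}-c-B\hat f_t=U(\xi)$ and $\xi_0=-\hat N^{-1}u$. Then $\xi=\xi_0+hw(\xi_0)+\mathcal O(h^2)$. Solving the last display yields
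$$\hat N'g_{t+1}=\hat J\xi_0-h\,\partial_\xi\Psi(\xi_0)+\mathcal O(h^2),\qquad\Psi(\xi)=\tilde g_t'\xi+\kappa(\xi)+\operatorname{div}w(\xi)-\xi'\hat Jw(\xi).$$
With $\psi_t(u)=\Psi(-\hat N^{-1}u)$, this is
$$g_{t+1}=-V^{-1}u+h\,\partial_u\psi_t(u)+\mathcal O(h^2).\tag{A.11}$$

The polynomial $\psi_t$ is a function of $(y_{t-1},y_t)$. Redefine it as zero whenever a coefficient of $\kappa$ exceeds $n$ in absolute value. That event is negligible, and the coefficients of $\psi_t$ are now always bounded by a power of $n$. Hence (A.11) holds without the restriction to $d_t=1$.

The same expansion holds in the auxiliary process with gain $\bar G$, with a polynomial $\bar\psi_t$. The objects $\kappa$ and $\tilde g_t$ are the same functions of the data in both cases. The gain enters only polynomially, through $\hat G$, $\hat G^{-1}$ and $\widehat{\partial G}$. The coefficients of $\bar\psi_t-\psi_t$ are therefore $\mathcal O(\varepsilon)$.

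**Comparison.** Define $k^*_1=k_1$ and, for $t\ge2$,
$$k_t^*(f)\ \propto\ k_t(f)\exp\big\{\sin\big(h\psi_t(f-c-B\hat f_t)\big)\big\}.$$
Its logarithmic gradient at $f_{t+1}$ is $-V^{-1}u+h\,\partial_u\psi_t(u)+\mathcal O(h^3)$ in both auxiliary processes.

By (A.1) and (A.11), for $t\ge2$ the quantity $\mathbb E\,\mathrm{KL}(\pi_{t+1}\|k^*_t)$ is at most $Ch^4$ under $G$, and at most $C(h^4+\varepsilon^2h^2)$ under $\bar G$. For $t=1$ it is at most $Ch^2$, by (A.9). Applying (A.2) to both processes, then (A.5) and the triangle inequality, gives the Hellinger bound.

**Estimation.** Let $O$ be the rotation of a coordinate plane by the angle $a=a_0\min(1,\sqrt{n/T})$. For small $a_0$ and $c_0$, the bound just proved gives $\mathrm{TV}(P_\theta,P_{\theta_O})\le\frac12$.

Since $\Lambda$ has bounded condition number,
$$\operatorname{dist}(\Lambda R,\Lambda)\ge C^{-1}\min_\Pi\|qR\Pi-I\|,\qquad q=\|\Lambda\|_F/\|\Lambda R\|_F.$$
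Here $q$ is close to $1$ and $R$ is close to $I$. For $\Pi\ne I$ the norm is therefore bounded away from zero. For $\Pi=I$ it is at least $C^{-1}\|qO-I\|\ge C^{-1}q\sin a$. Thus $\operatorname{dist}(\Lambda R,\Lambda)\ge a/C$.

No estimate can be at less than half this distance from both matrices. The two error probabilities consequently sum to at least $1-\mathrm{TV}\ge\frac12$. ∎

### A.5 Proof of Theorem 4.2

Write $\Lambda$ for the $K\times r$ matrix of group loadings, and $b$ for the Bernoulli or Poisson cumulant function. Then
$$J(f)=\frac1K\sum_kb''(\lambda_k'f)\,\lambda_k\lambda_k'$$
does not depend on $n$. In the Bernoulli case $J$ is bounded. In the Poisson case at least $r$ of the weights are at least one, so $J^{-1}$ is bounded. With Proposition 3.1, Assumptions 1–3 hold uniformly on $\Theta$.

The function $J$ is also rich. In the Bernoulli case, take $f$ orthogonal to $\lambda_k$ and to no other loading. In the Poisson case, take $f$ such that $\lambda_k'f>\lambda_j'f$ for all $j\ne k$. In both cases a multiple of $J(\tau f)$ tends to $\lambda_k\lambda_k'$ as $\tau\to\infty$.

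**Necessity.** For $\beta\in\{0,1\}$, take a diagonal non-scalar $R$ close to $I$. Transforming the factors by $R^{-1}$ gives exactly the same law of the data, with $\bar A=R^{-1}AR^{-1}$ or $\bar A=A$, respectively. Yet $\operatorname{dist}(\Lambda R,\Lambda)>0$. For $\beta=\frac12$, apply Theorem 4.1 at an interior point of $\Theta$. It proves both the necessity of $T/n\to\infty$ and the lower bound on the rate.

**Preliminaries for sufficiency.** Use at most $n^2$ observations. By (A.5), we may work with the auxiliary process. By compactness, it suffices to argue along parameter sequences $\theta_n\to\theta$.

The twin's transition kernel is Feller, has a positive density, and satisfies the moment bound of Step 1 in A.2. It thus has a unique invariant law, which depends weakly continuously on $\theta$. Let $\mu_\theta$ be the resulting stationary law of a pair $(f_1,f_2)$.

We claim that the empirical law of $(f_t,f_{t+1})$ converges in probability to $\mu_\theta$. For a continuous compactly supported $F$, the average of the martingale differences $F(f_t,f_{t+1})-\mathbb E[F(f_t,f_{t+1})|f_t]$ tends to zero. By Lyapunov's central limit theorem, the transition kernel converges to that of the twin, locally uniformly in $f_t$. The empirical laws are tight, and their two marginals differ by at most $2/T$. Every limit point is therefore a stationary pair law of the twin, which proves the claim. The exponential moments extend it to continuous functions of at most exponential growth.

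Let $\bar y_{kt}$ be the mean of group $k$, and let $\hat\vartheta_{kt}$ be $(b')^{-1}(\bar y_{kt})$ truncated to $[-\log n,\log n]$. Proposition 3.1, applied to one group, gives
$$\hat\vartheta_{kt}=\lambda_k'f_t+hv_{kt}+\mathcal O(h^2),\qquad v_{kt}=\frac{\bar y_{kt}-b'(\lambda_k'f_t)}{h\,b''(\lambda_k'f_t)}.$$
These statistics do not involve unknown parameters. A direct calculation shows that $\mathbb E[v_{kt}|f_t]=0$ and $\mathbb E[h\nabla_tv_{kt}|f_t]=\lambda_k$.

**The case $\beta\notin\{0,\frac12,1\}$.** Let $\mu_\theta^\Lambda$ be the law of $(\Lambda f_1,\Lambda f_2)$ under $\mu_\theta$. Choose $\hat\theta\in\Theta$ to minimize the bounded Lipschitz distance between this law and the empirical law of $(\hat\vartheta_t,\hat\vartheta_{t+1})$.

Every limit point $\bar\theta$ satisfies $\mu^{\bar\Lambda}_{\bar\theta}=\mu^\Lambda_\theta$. Equality of the supports gives $\bar\Lambda=\Lambda R$. Equality of the conditional covariances gives (2.4), first almost everywhere and then everywhere by continuity. Proposition 2.1 implies $\operatorname{dist}(\bar\Lambda,\Lambda)=0$, which proves consistency.

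**The case $\beta=\frac12$.** Put $\varrho=\sqrt{n/T}$, so that $h\le\varrho\to0$. Let $L$ consist of the first $r$ rows of $\Lambda$, and let $\hat x_t$ and $v_t$ collect the first $r$ of the $\hat\vartheta_{kt}$ and $v_{kt}$. Define
$$x_t=Lf_t,\quad z_t=hLAJ(f_t)^{-1/2}\nabla_t,\quad c_x=Lc,\quad B_x=LBL^{-1},\quad D=LAL^{-1},\quad S(f)=LJ(f)^{-1/2}L'.$$
Then $\mathbb E[z_tz_t'|f_t]=LA^2L'=:V_x$ and $\mathbb E[z_tv_t'|f_t]=DS(f_t)$. Also,
$$u_t:=\hat x_{t+1}-c_x-B_x\hat x_t=z_t+h(v_{t+1}-B_xv_t)+\mathcal O(h^2).\tag{A.12}$$

Estimate $(c_x,B_x)$ by regressing $\hat x_{t+1}$ on $(1,\hat x_t)$, with instruments $(1,\hat x_{t-1})$. The limiting moment matrix is non-singular because $B$ is. By (A.12), the estimation error is $O_P(T^{-1/2}+h^2)=O_P(h\varrho)$. Call the residuals $\hat u_t$. Their sample covariance satisfies $\hat V_x=V_x+O_P(\varrho)$.

For a function $\varphi(x)$ of the form $\cos(\omega'x)$ or $\sin(\omega'x)$, define
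$$\hat\Gamma_\varphi=\frac1{hT}\sum_t\hat u_t\,\hat x_t'\,\varphi(\hat x_{t-1}).$$
Replacing $\hat u_t$ by $u_t$ changes this by $O_P(\varrho)$. Moreover,
$$u_t\hat x_t'=z_tx_t'+hz_tv_t'+h(v_{t+1}-B_xv_t)x_t'+\mathcal O(h^2).$$
After centring $z_tv_t'$, all displayed terms are sums of martingale differences. Hence
$$\hat\Gamma_\varphi=D\bar S_\varphi+O_P(\varrho),\qquad\bar S_\varphi=\frac1T\sum_tS(f_t)\varphi(\hat x_{t-1}).\tag{A.13}$$
The matrix $\bar S_\varphi$ is symmetric and converges in probability to $S_\varphi=\mathbb E_{\mu_\theta}[S(f_2)\varphi(Lf_1)]$.

We next show that only scalar matrices $X$ make $XS_\varphi$ symmetric for all such $\varphi$. For such an $X$, uniqueness of Fourier transforms gives $\mathbb E_{\mu_\theta}[XS(f_2)-S(f_2)X'\,|\,f_1]=0$. The conditional law of $f_2$ is $N(c+Bf_1,A^2)$, and $B$ is non-singular. Completeness of the normal location family thus gives $XS(f)=S(f)X'$ for all $f$. With $Y=L^{-1}XL$, this reads $J^{1/2}Y=Y'J^{1/2}$. Passing to the rank-one limits shows that each $\lambda_k$ is an eigenvector of $Y'$. So $Y$ is scalar, and so is $X$.

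These conditions are linear in $X$, so finitely many functions $\varphi$ suffice at each $\theta$. By lower semicontinuity of the rank and compactness of $\Theta$, one finite list suffices for all $\theta$. Fix such a list, and let $\hat X$ minimize
$$\sum_\varphi\|X\hat\Gamma_\varphi-\hat\Gamma_\varphi'X'\|_F^2\qquad\text{subject to }\|X\|_F=1.$$
If $\hat\Gamma_\varphi$ is replaced by $D\bar S_\varphi$, the underlying linear map annihilates $D^{-1}$ exactly. With probability tending to one, its second smallest singular value is bounded away from zero. By (A.13),
$$\hat X=\pm D^{-1}/\|D^{-1}\|_F+O_P(\varrho).$$

The matrix $D^{-1}=LA^{-1}L^{-1}$ has simple real eigenvalues. With probability tending to one we can therefore write $\hat X=\hat E\hat\Delta\hat E^{-1}$, with $\hat\Delta$ real diagonal and $\hat E$ having unit columns. Set
$$\hat L=\hat E\,\big\{\operatorname{diag}\big(\hat E^{-1}\hat V_x(\hat E^{-1})'\big)\big\}^{1/2}\hat\Delta.$$
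At the population values, this formula returns $L$ up to a common scalar and a signed permutation. It is locally Lipschitz modulo signed permutations, so its error is $O_P(\varrho)$.

Finally, regress the full vector $\hat\vartheta_t$ on $\hat x_t$. This estimates $\Lambda L^{-1}$ with error $O_P(h)$. Multiplying by $\hat L$ gives an estimator with $\operatorname{dist}(\hat\Lambda,\Lambda)=O_P(\sqrt{n/T})$. ∎

### A.6 Proof of Theorem 5.1

Put $m=\nu+n$, $L=GM^{1/2}$ and $e=(nWM)^{1/2}(\hat f-f)$. The Student-$t$ density factors into a function of the residual $y-\Lambda\hat f$ and the term $(1+|e|^2/m)^{-m/2}$. Thus $e_t$ is spherical, has density proportional to that term, and is independent of $W_t$. Any fixed moment of $e_t$ is bounded for large $n$. The pair $(W_t,e_t)$ is independent of $f_t$ and the past.

Since $\nu>4$, we have $\mathbb E(\epsilon_t'\Sigma^{-1}\epsilon_t)^2\le Cn^2$, and so $\mathbb EW_t^{-2}\le C$.

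The score satisfies $h\nabla=(WM)^{1/2}e/(1+|e|^2/m)$. The standardized update is therefore
$$\omega=(W^{1/2}L)^{-1}\{\phi_y(f)-c-B\hat f\}=\frac{e}{1+|e|^2/m}-\frac hW\,L^{-1}BM^{-1/2}e=:\Omega(e).$$

Let $k_t$ be the density of $N(c+B\hat f_t,W_tLL')$. Define the auxiliary process as in A.2, with two changes. The cutoff is
$$\chi=1\{W\ge C_0h\}\,\zeta(|e|/n^{1/4})$$
for a large constant $C_0$, and on $d_t=0$ we draw $f_{t+1}$ from $k_t$. Markov's inequality gives $\mathbb P(d_t=0)\le Ch^2$. Hence $H^2(P_\theta,\tilde P)\le CTh^2$.

On the support of $\chi$,
$$\|\partial_e\Omega-I\|\le C(|e|^2/m+h/W)\le\tfrac12,\qquad\|\partial_e^2\Omega\|\le C|e|/m,$$
so $\Omega$ is injective there. Let $\gamma_{t+1}=W_t^{1/2}L'g_{t+1}$ be the logarithmic gradient of the conditional density of $\omega$. On $d_t=1$, the analogue of (A.6) is
$$(\partial_e\Omega)'\gamma_{t+1}=-h(WM)^{-1/2}g_t-\frac e{1+|e|^2/m}+\partial_e\log\chi-\partial_e\log\det\partial_e\Omega.$$
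It implies
$$|\gamma_{t+1}+\omega|\le C\Big\{hW^{-1/2}|g_t|+\Big(\frac hW+h^2\Big)(1+|e|^3)+|\partial_e\log\chi|\Big\}.\tag{A.14}$$
On $d_t=0$, the standardized draw $\omega$ is standard normal and the left side is zero. Also, $\mathbb E[d_t|\partial_e\log\chi|^2\,|\,W_t]\le Ch^2$.

Use independence, the bound $\mathbb EW^{-2}\le C$, and the inequality $h/W\le1/C_0$ on $d_t=1$. These give
$$\mathbb E|g_{t+1}|^2\le Ch^2\,\mathbb E|g_t|^2+C,\qquad\mathbb E|\gamma_{t+1}+\omega|^2\le Ch^2\big(1+\mathbb E|g_t|^2\big).$$
Apply (A.1) in the variable $\omega$, followed by (A.2). We obtain
$$\mathrm{KL}(\tilde P\|Q^k)\le CTh^2\big(1+\mathbb E|g_1|^2\big).$$
For the twin, each term of (A.2) equals
$$\tfrac12\,\mathbb E\big|(W_t^{1/2}L)^{-1}B(f_t-\hat f_t)\big|^2\le Ch^2\,\mathbb EW_t^{-2}.$$
This proves the first claim under Assumption 3.

Suppose instead that $f_1=c+Bf_0+W_0^{1/2}Le_0/(1+|e_0|^2/m)$. In both models, multiply the density of $e_0$ by $\zeta(|e_0|/n^{1/4})$ and renormalize. This changes each law by at most $Ch^2$ in total variation. Given $(f_0,W_0)$, the new $f_1$ has a density with a $C^1$ square root, and the same change of variables gives $\mathbb E[|g_1|^2\,|\,f_0,W_0]\le C/W_0$. Apply the preceding bound conditionally, and average using the joint convexity of $H^2$.

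Finally, let $\beta=\frac12$ and express $\theta_O$ in the coordinates of $\theta$. Its gain satisfies $\bar GM\bar G'=GMG'$, while $W_t$ and the law of $f_1$ are unchanged. The argument above applies to both gains, and the two twins coincide. The triangle inequality proves the second claim. ∎

## B Verification of Assumption 1: proof of Proposition 3.1

Let $b_i$ be the cumulant function of series $i$, and put $x_i=\alpha_i+\lambda_i'f$. For all three families,
$$\tfrac14e^{-|x|}\le b_i''(x)\le e^{|x|},\qquad|b_i'''|\le b_i'',\qquad|b_i^{(4)}|\le b_i''.$$
We have $\nabla=\sum_i\lambda_i\{y_i-b_i'(x_i)\}$ and $\partial^2\ell=-nJ=-\sum_ib_i''(x_i)\lambda_i\lambda_i'$. This gives (a). It also gives (b), after Rosenthal's moment inequality is applied to $h\nabla$.

For (d), fix $a\in\mathbb R^r$ and put $\tau_i=h\lambda_i'J^{-1/2}a$. If $\epsilon_0$ is small and $|f|\le\epsilon_0\log n$, then $|\tau_i|\le C|a|$. Hence
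$$\log\mathbb E_f\,e^{a'hJ^{-1/2}\nabla}=\sum_i\{b_i(x_i+\tau_i)-b_i(x_i)-\tau_ib_i'(x_i)\}\le\tfrac12\sum_i\tau_i^2\,b_i''(x_i)\,e^{|\tau_i|}\le\tfrac12|a|^2e^{C|a|}.$$
Applying this along the positive and negative coordinate axes proves (d).

For (c), let $\hat f$ maximize $\ell(y,\cdot)$ over the ball of radius $\log n$. Let $\mu(f)$ be the smallest eigenvalue of $J(g)$ over $|g-f|\le1$. Then $1/\mu$ is moderate.

Suppose first that $|f|\le\log n-1$ and $|\nabla|<n\mu/2$. On the unit sphere around $f$, the log-likelihood is below $\ell(y,f)$. By concavity, $\hat f$ lies inside that sphere, solves the score equation, and satisfies $|\hat f-f|\le|\nabla|/(n\mu)$. Expanding the score equation gives
$$|nJ(\hat f-f)-\nabla|\le Ce^{C|f|}\,n|\hat f-f|^2,$$
which is moderate.

In the remaining cases, either $n\le e^{|f|+1}$ or $\sqrt n\le2|h\nabla|/\mu$. On these events $n$ itself is bounded by a moderate function, and hence so is $n(\hat f-f)-J^{-1}\nabla$. ∎
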